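# When the Linearized AC Power Flow Model Guarantees Upper Voltage Limits in Meshed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Controllers for optimal power flow (OPF) problems often impose voltage limits on the no-load linearization of the AC power-flow equations. In radial feeders, this model never underestimates a voltage magnitude, so the upper limits hold in the AC network as well. This paper studies when the guarantee extends to meshed networks, for single-phase models with resistive-inductive lines and no shunts. An exact eigenvalue test is derived, along with thresholds on the spread Θ of the line impedance angles. If no two loops share a line and the longest loop has $m\ge5$ lines, the guarantee holds for all impedances of spread at most Θ exactly when $\Theta\le\pi/(m-1)$. For $N+1$ buses and $1\le\nu=o(N)$ independent loops, the worst-case threshold is asymptotic to $\pi/(\nu N)$. For arbitrary topologies it is of order $N^{-2}$. For networks of any size supplied through one line, it is of order $(\log\kappa)^{-2}$, where κ is a ratio of short-circuit impedances.**

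***Index Terms*—Distribution systems, linear power-flow models, meshed networks, optimal power flow, voltage regulation.**

## I. Introduction

This paper concerns the voltage guarantees of controllers designed on linearized power-flow equations. Zhang, Hong, Dall'Anese, Dhople, and Xu [1] use the alternating direction method of multipliers to steer inverters to the solution of an OPF problem. Their formulation does not restrict the topology, and it imposes the voltage limits on the no-load linearization of [2]. Since a main purpose of the controller is to prevent overvoltage, it is natural to ask: *for which networks does the linear upper limit imply the true one?*

The closest prior result concerns radial networks. There, the LinDistFlow model [3] bounds the squared voltage magnitudes from above, a fact used in [4] to obtain exact convex relaxations. The proof follows the tree and discards a loss term on each line. For general topologies, [5] and [6] bound the modulus of the linearization error under loading restrictions, and [7] generalizes the LinDistFlow model. These works do not determine the sign of the error. I am not aware of a one-sided result for meshed networks with unequal $X/R$ ratios.

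The starting point here is an identity for the error. Besides a weighted sum of line losses, it contains the signed area that the voltage phasors enclose around each loop. The guarantee is therefore an isoperimetric inequality. For single-phase networks without shunts, the contributions are:

- An exact test for the guarantee. When it fails, no affine model that is exact at no load bounds the voltage from above.
- The exact threshold for each topology whose loops share no line and whose longest loop has at least five lines. For $N\ge4$ and $1\le\nu\le N-1$ independent loops, the worst-case threshold lies between $\pi/(\nu N)$ and $\pi/(\nu(N+1-\nu))$.
- For networks supplied through one line, a threshold that is independent of size and topology and is sharp up to a constant factor.

Several tools are borrowed. The test is a semidefinite dual certificate of the kind used in [8]. The topological bounds use the matrix-tree theorem [9] and discrete Wirtinger and polygon inequalities [10], [11]. The last result uses logarithmic test functions as in Moser [12]. It is related in spirit to Maz'ya's weighted positivity of elliptic operators [13] and to the localization of electrical flows [14].

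## II. Problem Formulation

### A. Notation

Let $\mathrm j:=\sqrt{-1}$. A bar denotes complex conjugation, $(\cdot)^{\mathsf H}$ the conjugate transpose, and $\mathbf e_n$ the $n$th unit vector. Logarithms are natural. In $\sum_{kl}$, each line is counted once. A *loop* is a simple cycle. A *block* is a maximal 2-connected subgraph or a line that lies on no loop.

### B. Problem setup

Consider buses $0,\dots,N$, where $0$ is the slack bus and $V_0=1$. Line $kl$ has impedance $z_{kl}$ and admittance $y_{kl}=1/z_{kl}$. The following is assumed throughout.

**Assumption 1.** *The graph is simple and connected, there are no shunt elements, and each $z_{kl}\ne0$ has argument in $[0,\pi/2]$.*

The *spread* of the network is $\Theta:=\max\arg z_{kl}-\min\arg z_{kl}$. Let $\mathbf Y$ be the admittance matrix with the slack row and column removed. It is invertible because $\mathrm{Re}(e^{\mathrm j\pi/4}\mathbf Y)\succ0$. Set $\mathbf Z:=\mathbf Y^{-1}$. The voltages $\mathbf v=[V_1,\dots,V_N]^\top$ and injections $\mathbf s$ satisfy

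$$\bar s_k=\bar V_k\sum_l y_{kl}(V_k-V_l).\tag{1}$$

### C. The approximate linear model

The no-load profile is $\mathbf v=\mathbf 1$, and the proxy for $|V_n|$ used in [1] is

$$\hat V_n:=1+\mathrm{Re}\sum_{k=1}^N Z_{nk}\bar s_k .\tag{2}$$

Call bus $n$ *safe* if $|V_n|\le\hat V_n$ for every solution $(\mathbf v,\mathbf s)$ of (1). Call the network safe if all its non-slack buses are. In a safe network, if $\mathbf s$ is feasible for the linearized OPF problem, then every AC solution with these injections meets the upper voltage limits.

The *threshold* of a class of networks is the supremum of the $\Theta\le\pi/2$ for which all members with spread at most Θ are safe.

## III. Safety of the Linear Model

### A. An exact test

**Theorem 1.** *Let $\mathbf D_n:=\mathrm{diag}(Z_{n1},\dots,Z_{nN})$ and*

$$\mathbf M_n:=\mathbf D_n\mathbf Y+(\mathbf D_n\mathbf Y)^{\mathsf H}-\mathbf e_n\mathbf e_n^\top .$$

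*The following are equivalent:*

1. *Bus $n$ is safe.*
2. *$\mathbf M_n\succeq0$.*
3. *Some real-affine function of $\mathbf s$, equal to $1$ at $\mathbf s=\mathbf 0$, bounds $|V_n|$ from above for all $\mathbf v$ near $\mathbf 1$.*

To describe the error, let $\phi_k:=Z_{nk}$ and $\phi_0:=0$ be the potentials of a unit current sent from bus $n$ to the slack. Define

$$J_{kl}:=y_{kl}(\phi_k-\phi_l),\qquad w_{kl}:=\mathrm{Re}\,[y_{kl}(\phi_k+\phi_l)],$$

and, for $\mathbf x\in\mathbb C^{N+1}$,

$$q_n(\mathbf x):=\sum_{kl}w_{kl}|x_k-x_l|^2+2\sum_{kl}\mathrm{Im}(J_{kl})\,\mathrm{Im}(\bar x_kx_l).\tag{3}$$

**Lemma 1.** *The value $q_n(\mathbf x)$ is unchanged when a constant is added to $\mathbf x$. On $\{x_0=0\}$, the form $q_n$ has matrix $\mathbf M_n$. Every solution of (1) satisfies*

$$2(\hat V_n-|V_n|)=q_n(V_0,\dots,V_N)+(|V_n|-1)^2 .\tag{4}$$

The injected current is real, so $\mathrm{Im}\,J$ is a circulation, and the second sum in (3) is a combination of signed areas. This sum vanishes in radial networks and when $\Theta=0$, which are the elementary cases.

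Multiplying all impedances by one nonzero complex number leaves $q_n$ unchanged. The proofs use such rotations freely.

### B. Thresholds determined by the topology

For a block $B$, let $h_B+1$ be its number of buses and $\nu_B$ its number of independent loops. Set $\mu_B:=\min\{\nu_B,h_B\}$.

**Theorem 2.**

*(i) A network is safe if $\Theta\le\pi/(\mu_B\max\{h_B,4\})$ for every block $B$ containing a loop.*

*(ii) Fix a graph in which no two loops share a line and the longest loop has $m\ge5$ lines. The threshold of the networks on this graph is exactly $\pi/(m-1)$.*

*(iii) Let $N\ge4$ and $1\le\nu\le N-1$. The threshold $\Theta^\star$ of the networks with $N+1$ buses and ν independent loops satisfies*

$$\frac{\pi}{\nu N}\le\Theta^\star\le\frac{\pi}{\nu(N+1-\nu)} .$$

*With no restriction on the number of loops, the threshold lies between $\pi/N^2$ and $\pi/\lfloor(N+1)^2/4\rfloor$.*

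*(iv) For any $\Theta\in(0,\pi/2]$ and $d,C>0$, there are a ring of spread Θ and a solution of (1) with $|V_k-1|\le d$ for all $k$ and $|V_n|-\hat V_n\ge C$ for some $n$.*

Part (iv) shows that no fixed margin repairs the model on all meshed networks. Its examples have many buses, widely graded impedances, and large injections.

Two lemmas provide the lower and upper bounds. For a path $P$ with successive values $x_0,\dots,x_m$, write

$$E(P):=\sum_{i=1}^m|x_i-x_{i-1}|^2,\qquad A(P):=\sum_{i=1}^m\mathrm{Im}(\bar x_{i-1}x_i).$$

**Lemma 2.** *If $x_0=0$ and $0<|\epsilon|<\pi/m$, then*

$$E(P)\cos\epsilon+2A(P)\sin\epsilon\ge\sin\epsilon\,\cot(m\epsilon)\,|x_m|^2 .$$

**Lemma 3.** *Let $r\ge1$ and $m\ge2$ be integers. Consider a path of $rm$ lines whose interior buses have degree two and are not the slack. Suppose its lines carry the same current $J$ and have weights $w_{kl}\le W$. For each $d>0$, there is an $\mathbf x$ supported on the interior of the path, with $|x_k|\le d$, such that*

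$$q_n(\mathbf x)\le rmd^2\sin^2(\pi/m)\,\big[W-|\mathrm{Im}\,J|\cot(\pi/m)\big].$$

### C. Removing the dependence on the network size

Suppose now that the slack is incident to a single line, $01$. Let $\mathbf R$ be the matrix $\mathbf Z$ of the auxiliary network in which each impedance is replaced by its modulus. Define

$$\kappa:=\max_k R_{kk}/|z_{01}|\ \ge1 .$$

This is the ratio of the largest to the smallest short-circuit impedance in the auxiliary network.

**Theorem 3.** *Consider networks of any size and topology whose slack is incident to one line.*

*(i) Such a network is safe if $\Theta\le(3+\log\kappa)^{-2}$.*

*(ii) For every sufficiently large $K$, some such network with $\kappa\le K$ and $\Theta\le80(\log K)^{-2}$ is not safe.*

The main step is an entrywise estimate of $\mathbf Z$ that does not depend on the dimension.

**Lemma 4.** *Under the hypothesis of Theorem 3(i), rotate the impedances so that $|\arg y_{kl}|\le\Theta/2$ on every line. Then, for all $k,l\ge1$,*

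$$\left|\log\frac{Z_{kl}}{R_{kl}}\right|\le\frac1{2(3+\log\kappa)} .$$

All proofs are given in the Appendices.

## IV. Numerical Example

Consider the ring $0,1,2,3,4$. Line $01$ has impedance $\mathrm j$, and the other four lines have resistance $2$. For $n=1$, the resistive path carries $J=(1+8\mathrm j)/65$, and $(\phi_1,\dots,\phi_4)=(8J,6J,4J,2J)$.

All these sensitivities have positive real and imaginary parts, and all weights $w_{kl}$ are positive. The loss terms therefore have the same sign as in a radial feeder. Nevertheless, take

$$\mathbf v=[\,1,\ 1+\mathrm jd,\ 1+(1+\mathrm j)d,\ 1+d\,]^\top,\qquad d\in\mathbb R\setminus\{0\}.$$

The first sum in (3) is $16d^2/65$, and the area term is $-32d^2/65$. Hence $\hat V_1=1-8d^2/65$, whereas $|V_1|=1$.

In the positive direction, Theorem 2(i) certifies every network whose loops share no line, have at most ten lines each, and whose $X/R$ ratios all lie in $[0.7,1.4]$. The spread is then below $20^\circ$, and the radial laterals are otherwise arbitrary.

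## V. Conclusions and Future Work

For single-phase networks without shunts, the overvoltage guarantee of the no-load linear model was characterized by an eigenvalue test, and thresholds on the impedance angles were derived.

Two constants remain undetermined. The bounds for arbitrary topologies in Theorem 2(iii) differ by a factor of less than four. The bounds in Theorem 3 agree only in order, and the sufficient condition is conservative for moderate κ. Shunts, multi-phase lines, and lower voltage limits are not covered.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1:* Adding $c$ to $\mathbf x$ changes $\mathrm{Im}(\bar x_kx_l)$ by $\mathrm{Im}(\bar cx_l)-\mathrm{Im}(\bar cx_k)$. This sums to zero against the circulation $\mathrm{Im}\,J$, which proves the invariance.

Next, use the identities

$$2(\phi_k\bar x_k-\phi_l\bar x_l)=(\phi_k+\phi_l)(\bar x_k-\bar x_l)+(\phi_k-\phi_l)(\bar x_k+\bar x_l),$$

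$$(x_k-x_l)(\bar x_k+\bar x_l)=|x_k|^2-|x_l|^2-2\mathrm j\,\mathrm{Im}(\bar x_kx_l).$$

Together with Kirchhoff's current law for $J$, they give

$$2\,\mathrm{Re}\sum_k\phi_k\bar x_k\sum_ly_{kl}(x_k-x_l)=q_n(\mathbf x)+|x_n|^2-|x_0|^2 .$$

Setting $x_0=0$ identifies the matrix $\mathbf M_n$. For $x_k=V_k$, the left side equals $2(\hat V_n-1)$, which yields (4). ∎

*Proof of Theorem 1:* By (4), statement 2 implies statement 1, which clearly implies statement 3.

Assume statement 3, and take $\mathbf v=\mathbf 1+\epsilon\mathbf x$ with real ε. Then $\bar{\mathbf s}=\epsilon\mathbf Y\mathbf x+O(\epsilon^2)$ and $|V_n|=1+\epsilon\,\mathrm{Re}\,x_n+O(\epsilon^2)$. Since ε can have either sign, the affine function must be (2).

Suppose $\mathbf x^{\mathsf H}\mathbf M_n\mathbf x<0$. Multiply $\mathbf x$ by a unimodular number so that $\mathrm{Re}\,x_n=0$. The right side of (4) is then $\epsilon^2\mathbf x^{\mathsf H}\mathbf M_n\mathbf x+O(\epsilon^4)$. It is negative for small $\epsilon\ne0$, a contradiction. ∎

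## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2:* By conjugation, assume $\epsilon>0$. The left side equals

$$\sum_{i=1}^m\Big[(|x_{i-1}|^2+|x_i|^2)\cos\epsilon-2\,\mathrm{Re}(e^{\mathrm j\epsilon}\bar x_{i-1}x_i)\Big].$$

Let $\sigma_i:=\sin(i\epsilon)$, which is positive for $1\le i\le m$. For $i\ge2$, use

$$2|x_{i-1}||x_i|\le\frac{\sigma_i}{\sigma_{i-1}}|x_{i-1}|^2+\frac{\sigma_{i-1}}{\sigma_i}|x_i|^2 .$$

Since $\sigma_{i-1}+\sigma_{i+1}=2\sigma_i\cos\epsilon$, the interior terms cancel. The remaining coefficient of $|x_m|^2$ is $\cos\epsilon-\sigma_{m-1}/\sigma_m=\sin\epsilon\cot(m\epsilon)$. ∎

*Proof of Lemma 3:* Assign the value $\frac d2(e^{\pm2\pi\mathrm ji/m}-1)$ to the $i$th bus of the path, and zero to all other buses. The values go $r$ times around a regular $m$-gon. Each line of the path has $|x_k-x_l|^2=d^2\sin^2(\pi/m)$, and $2A(P)=\pm E(P)\cot(\pi/m)$. No other line contributes to (3). Choose the sign opposite to that of $\mathrm{Im}\,J$. ∎

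## Appendix C: Proof of Theorem 2

**Part (i).** Fix $n$. Deleting the lines of a block $B$ leaves connected pieces, each containing exactly one bus of $B$. Let $a$ and $b$ be the buses of $B$ whose pieces contain $n$ and $0$, respectively.

Let $\phi^B$ be the potential of a unit current from $a$ to $b$ in $B$, with $\phi^B_b=0$, extended to be constant on each piece. It is zero if $a=b$. Then $\phi=\sum_B\phi^B$. Since (3) is real-linear in φ, it splits as $q_n=\sum_Bq^B$, and each $q^B$ is invariant under adding a constant to $\mathbf x$.

Fix a block with $a\ne b$, and write $h=h_B$ and $\mu=\mu_B$. The hypothesis gives

$$h\mu\Theta\le\pi,\qquad(\mu+1)\Theta\le\pi/2 .\tag{5}$$

This also holds for a single-line block, where $\mu=0$.

Write $y^F$ for the product of the admittances in a set $F$ of lines. Let $\tau:=\sum_Ty^T$, summed over the spanning trees of $B$. The matrix-tree theorem [9] states that

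$$\phi^B_k=\tau^{-1}\sum_{F:\,k\in S_F}y^F .$$

Here $F$ ranges over the spanning forests of $B$ with two trees that separate $a$ from $b$. The set $S_F$ consists of the buses in the tree of $a$, together with their pieces.

Let $P_T$ be the path from $a$ to $b$ in $T$, and let $p_T:=y^T/\tau$. Adding to $F$ a line with exactly one end in $S_F$ produces a tree $T$ and a marked line of $P_T$. This correspondence is a bijection. Hence

$$\begin{aligned}q^B={}&\sum_T\big[E(P_T)\,\mathrm{Re}\,p_T+2A(P_T)\,\mathrm{Im}\,p_T\big]\\&+2\sum_F\sum_{kl\subset S_F}\mathrm{Re}\!\left(\frac{y^Fy_{kl}}{\tau}\right)|x_k-x_l|^2 .\end{aligned}\tag{6}$$

After cancellation, $y^Fy_{kl}/y^T$ has at most $\mu+1$ factors in its numerator and equally many in its denominator. By (5), it has nonnegative real part. Summing over $T$ gives $\mathrm{Re}(y^Fy_{kl}\bar\tau)\ge0$, so the second line of (6) is nonnegative.

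Similarly, any two trees satisfy $|T\setminus T'|\le\mu$. All the $y^T$, and hence τ, therefore lie in one sector of opening $\mu\Theta$. Put $\epsilon_T:=\arg p_T$. Then $\epsilon_T\in[-\epsilon_-,\epsilon_+]$ for some $\epsilon_\pm\ge0$ with $\epsilon_++\epsilon_-\le\mu\Theta$.

Trees with $\epsilon_T=0$ contribute nonnegative terms to (6). Suppose that there are other trees. Since $\sum_Tp_T=1$, the positive and negative values of $\mathrm{Im}\,p_T$ have the same total modulus $\beta>0$. Both $\epsilon_\pm$ are then positive, and (5) gives $h\epsilon_\pm<\pi$.

Translate $\mathbf x$ so that $x_a=0$. Each $P_T$ has at most $h$ lines, and the cotangent decreases on $(0,\pi)$. Lemma 2 and (5) therefore give

$$q^B\ge\beta\,[\cot(h\epsilon_+)+\cot(h\epsilon_-)]\,|x_b|^2=\beta\,\frac{\sin(h(\epsilon_++\epsilon_-))}{\sin(h\epsilon_+)\sin(h\epsilon_-)}\,|x_b|^2\ge0 .$$

Thus $q_n\ge0$, and Theorem 1 applies.

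**Part (iii).** The lower bounds follow from (i), since $h_B\le N$ and $\mu_B\le\min\{\nu,N\}$.

For the upper bound, take the path $1,2,\dots,N,0$, and give its $k$th line the resistance $\eta^k$. Also join each bus $k\le\nu$ to the slack by the impedance $\rho e^{\mathrm j\Theta}\eta^k$, where $\rho>0$. This network has ν independent loops and spread Θ. Take $n=1$.

As $\eta\to0$, the impedance seen from bus $k\le\nu$ through line $(k,k+1)$ is $\eta^k(1+O(\eta))$. The fraction of the current that continues along the path at bus $k$ therefore tends to

$$t:=\frac{\rho e^{\mathrm j\Theta}}{1+\rho e^{\mathrm j\Theta}} .$$

The last $\ell:=N+1-\nu$ lines of the path carry a common current $J$, which tends to $t^\nu$. Consider one of these lines, with resistance $r'$ and with resistance $r''$ remaining between it and the slack. Its weight is

$$w=(1+2r''/r')\,\mathrm{Re}\,J,\tag{7}$$

which tends to $\mathrm{Re}\,t^\nu$.

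As ρ varies, $\arg t$ takes every value in $(0,\Theta)$. If $\Theta>\pi/(\nu\ell)$, choose ρ so that $\epsilon:=\nu\arg t$ is slightly larger than $\pi/\ell$. Apply Lemma 3 with $r=1$ and $m=\ell$. Its bracket tends to

$$|t|^\nu\,\frac{\sin(\pi/\ell-\epsilon)}{\sin(\pi/\ell)}<0 .$$

Bus 1 is thus unsafe for small η. The choice $\nu=\lfloor(N+1)/2\rfloor$ gives the last assertion.

**Part (ii).** Each block containing a loop has $\mu_B=1$ and $h_B\le m-1$, so (i) gives the lower bound.

For $\Theta>\pi/(m-1)$, place the unsafe ring just constructed, with $\nu=1$ and $N=m-1$, on a longest loop. The bus of that loop nearest the slack plays the role of bus $0$. Make all other lines resistive, and let their resistances tend to zero. On the loop, φ then differs from the potential of the ring by a constant that tends to zero.

Extend the test vector to be constant on the pieces attached to the loop. Lines outside the loop contribute nothing to (3), so $q_n$ is eventually negative.

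**Part (iv).** Use the same construction with $\nu=1$ and $\rho=1$, so that $\arg t=\Theta/2$. Fix $m>2\pi/\Theta$ and take $N=rm$. As $\eta\to0$, the bound in Lemma 3 tends to $r$ times a negative number independent of $r$. Choose $r$ large and then η small, and set $V_k=1+x_k$. Since $V_1=1$, the claim follows from (4). ∎

## Appendix D: Proof of Lemma 4

*Proof:* Set

$$\Lambda:=\log\kappa,\qquad\lambda:=3+\Lambda,\qquad\alpha:=\frac1{2\lambda^2},\qquad\delta:=\frac1{2\lambda}.$$

Write the admittance of line $e$ as $|y_e|e^{\mathrm j\theta_e}$, where $|\theta_e|\le\alpha$. Deform the network through $y_e(\sigma):=|y_e|e^{\mathrm j\sigma\theta_e}$ for $0\le\sigma\le1$. At $\sigma=0$ one has $\mathbf Z=\mathbf R$. By continuity, it suffices to show that

$$|\log(Z_{kl}/R_{kl})|\le\delta\quad\text{for all }k,l\ge1\tag{8}$$

implies $|\frac{d}{d\sigma}\log Z_{nk}|<\delta$ for all $n,k\ge1$.

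Regard each line other than $01$ as a unit interval, and extend functions on the buses linearly along it. Let $\int$ denote the sum of the integrals over these intervals, and let a prime denote the derivative. For every continuous, piecewise smooth ψ, Kirchhoff's current law reads

$$\int y\,\phi'\psi'=\psi(n)-\psi(1).\tag{9}$$

Moreover, $\phi(1)=z_{01}$. The potential $\chi:=Z_{k\cdot}$ satisfies the same relations, with $k$ in place of $n$.

Let $u$ be the linear extension of $R_{n\cdot}$. The maximum principle gives $|z_{01}|\le u\le\kappa|z_{01}|$. The set $\{e^\zeta:|\zeta|\le\delta\}$ is convex because $\delta<1$. Hence (8) implies

$$|\log(\phi/u)|\le\delta\quad\text{on every interval},\tag{10}$$

and likewise for χ.

Define

$$I:=\int|y||\phi'||\chi'|,\qquad X:=\int|y|\Big|\frac\chi\phi\Big||\phi'|^2,\qquad\tilde X:=\int|y|\Big|\frac\phi\chi\Big||\chi'|^2 .$$

By symmetry, assume $\tilde X\le X$. The Cauchy–Schwarz inequality then gives $I\le X$. Differentiating $\mathbf Z=\mathbf Y^{-1}$ gives

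$$\Big|\frac{dZ_{nk}}{d\sigma}\Big|\le\alpha\,(|z_{01}|+I).\tag{11}$$

Let $f:=\log\big(\phi/(|z_{01}|\sqrt\kappa)\big)$. By (10), $|\mathrm{Re}f|\le\Lambda/2+\delta$ and $|\mathrm{Im}f|\le\delta$.

Apply (9) with $\psi=\bar\chi\bar f$. Subtract the conjugate equation for χ tested with $\phi f-\phi$, namely

$$\int\bar y\,\bar\chi'f\phi'=Z_{nk}(f(k)-1)-z_{01}(f(1)-1).$$

Taking real parts yields

$$\begin{aligned}&\mathrm{Re}\int y\,\frac{\bar\chi}{\bar\phi}\,|\phi'|^2+\mathrm{Re}\int(y\bar f-\bar yf)\,\phi'\bar\chi'\\&\qquad=\mathrm{Re}\big[Z_{nk}(1+f(n)-f(k))\big]-\mathrm{Re}\,z_{01}.\end{aligned}$$

The first term is at least $X\cos(\alpha+2\delta)$. The second has modulus at most $[\alpha(\Lambda+2\delta)+2\delta]I$. Also, $|f(n)-f(k)|\le\Lambda+2\delta$ and $\mathrm{Re}\,z_{01}\ge|z_{01}|\cos\alpha$.

Put

$$D:=\cos(\alpha+2\delta)-\alpha(\Lambda+2\delta)-2\delta\ \le\cos\alpha .$$

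Since $\lambda\ge3$, one has $\alpha+2\delta\le7/(6\lambda)$ and $\Lambda+2\delta\le\lambda-8/3$. These give $D\ge1-3/(2\lambda)>0$. It follows that

$$D\,(|z_{01}|+I)\le|Z_{nk}|\,(\lambda-5/3).$$

Combining this with (11),

$$\Big|\frac{d}{d\sigma}\log Z_{nk}\Big|\le\delta\,\frac{\lambda-5/3}{\lambda-3/2}<\delta .\qquad∎$$

## Appendix E: Proof of Theorem 3

**Part (i).** Keep the notation of Appendix D, with $\sigma=1$. By Lemma 4, (10) holds. On the intervals, write

$$y\phi=Se^{\mathrm j\omega}\quad(S>0),\qquad y\phi'=a+\mathrm jb\quad(a,b\text{ real}).$$

Then $|\omega|\le\epsilon:=\alpha+\delta$.

Translate $\mathbf x$ so that $x_1=0$. Line $01$ has weight $1$ and carries a real current, so (3) gives

$$q_n(\mathbf x)\ge2\int\big[S|x'|^2\cos\omega-b\,\mathrm{Im}(\bar xx')\big]\ge2\mathcal D\,(\mathcal D\cos\epsilon-\mathcal B),\tag{12}$$

where

$$\mathcal D^2:=\int S|x'|^2,\qquad\mathcal A^2:=\int\frac{a^2|x|^2}S,\qquad\mathcal B^2:=\int\frac{b^2|x|^2}S .$$

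Let $\gamma:=\log|\phi/\phi(n)|$ and $\vartheta:=\arg\phi$. By (10), $|\gamma|\le\Lambda':=\Lambda+2\delta$ and $|\vartheta|\le\delta$. Their derivatives satisfy

$$S\gamma'=a\cos\omega+b\sin\omega,\qquad S\vartheta'=b\cos\omega-a\sin\omega .$$

The function $\gamma|x|^2$ vanishes at buses $n$ and $1$. The real and imaginary parts of (9) therefore give

$$\int a\,(\gamma|x|^2)'=0,\qquad\int b\,(\vartheta|x|^2)'=0 .$$

Expanding these and applying the Cauchy–Schwarz inequality,

$$\mathcal A\cos\epsilon\le\mathcal B\sin\epsilon+2\Lambda'\mathcal D,\qquad\mathcal B\cos\epsilon\le\mathcal A\sin\epsilon+2\delta\mathcal D .$$

Eliminating $\mathcal A$ gives $\mathcal B\cos2\epsilon\le2(\epsilon\Lambda'+\delta)\mathcal D$.

Finally, $\epsilon=(\lambda+1)/(2\lambda^2)\le2/(3\lambda)$ and $\Lambda'\le\lambda-8/3$. Hence

$$2(\epsilon\Lambda'+\delta)\le1-\frac2{3\lambda}-\frac8{3\lambda^2}\le1-\frac52\epsilon^2\le\cos\epsilon\cos2\epsilon .$$

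Thus $\mathcal B\le\mathcal D\cos\epsilon$, and (12) shows that $q_n\ge0$.

**Part (ii).** For a large integer $m$, let $\beta:=13/m^2$ and $t:=\frac12e^{\mathrm j\beta}$. Build the following network.

- Line $01$ has resistance $4^{-m}$.
- For $k=1,\dots,m$, bus $c_k$ is joined to bus $1$ by the impedance $1/(1-t)$, and to bus $c_{k+1}$ by the impedance $(1-t)/t$.
- Bus $c_{m+1}$ is joined to bus $1$ by a path of $m$ lines. Their resistances are $\frac12,\frac14,\dots,2^{1-m},2^{1-m}$, which sum to $1$.

Take $n=c_1$. Kirchhoff's laws are satisfied by $\phi(c_k)=4^{-m}+t^{k-1}$, and the resistive path carries $J=t^m$.

As in (7), a line of this path has weight

$$w=(1+2r''/r')\,\mathrm{Re}\,J+2\cdot4^{-m}/r' ,$$

where $r''$ is now the resistance remaining to bus $1$. Since $r''\le r'$ and $r'\ge2^{1-m}$, this weight is at most $4|J|$. On the other hand,

$$\frac{|\mathrm{Im}\,J|}{|J|}\cot\frac\pi m=\sin\frac{13}m\,\cot\frac\pi m\longrightarrow\frac{13}\pi>4 .$$

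By Lemma 3 and Theorem 1, bus $c_1$ is unsafe for large $m$.

In the triangle with vertices $0,1,t$, one has $|t|\le|1-t|$, so $|\arg(1-t)|\le\beta$. The spread is therefore at most $3\beta=39/m^2$, and a common rotation makes the network satisfy Assumption 1.

In the auxiliary network, every non-slack bus is joined to bus $1$ by a path of resistance at most $2$. Hence $\kappa\le1+2\cdot4^m\le4^{m+1}$. Take $m=\lfloor\log_4K\rfloor-1$. The claim follows for large $K$ because $39(\log4)^2<80$. ∎

## References

[1] Y. Zhang, M. Hong, E. Dall'Anese, S. Dhople, and Z. Xu, "Distributed controllers seeking AC optimal power flow solutions using ADMM," *IEEE Trans. Smart Grid*, 2018.

[2] S. Dhople, S. Guggilam, and Y. Chen, "Linear approximations to AC power flow in rectangular coordinates," in *Proc. Allerton Conf.*, 2015, arXiv:1512.06903.

[3] M. E. Baran and F. F. Wu, "Network reconfiguration in distribution systems for loss reduction and load balancing," *IEEE Trans. Power Delivery*, vol. 4, 1989.

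[4] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[5] S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Systems*, vol. 31, 2016, arXiv:1403.5031.

[6] A. Bernstein, C. Wang, E. Dall'Anese, J.-Y. Le Boudec, and C. Zhao, "Load flow in multiphase distribution networks: Existence, uniqueness, non-singularity and linear models," *IEEE Trans. Power Systems*, vol. 33, 2018.

[7] J. Huang, B. Cui, X. Zhou, and A. Bernstein, "A generalized LinDistFlow model for power flow analysis," 2021, arXiv:2104.02118.

[8] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Trans. Power Systems*, vol. 27, 2012.

[9] S. Chaiken, "A combinatorial proof of the all minors matrix tree theorem," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

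[10] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatsh. Math.*, vol. 59, 1955.

[11] I. J. Schoenberg, "The finite Fourier series and elementary geometry," *Amer. Math. Monthly*, vol. 57, 1950.

[12] J. Moser, "On Harnack's theorem for elliptic differential equations," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[13] V. Maz'ya, "The Wiener test for higher order elliptic equations," *Duke Math. J.*, vol. 115, 2002.

[14] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2018.
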